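\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\top}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\V}{\mathbb V}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator*{\argmin}{arg\,min}
\numberwithin{equation}{section}

\begin{document}
\title{\bf Exactly debiased calibration estimation using generalized entropy with many auxiliary variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a fixed number $p$ of auxiliary variables, Kwon, Kim and Qiu proved that the generalized entropy calibration estimator is asymptotically a difference estimator whose coefficient depends on the entropy. This expansion can fail once $p$ reaches the square root of the sample size $n$. We restore it by adjusting the weights from which calibration starts. The adjustment solves a convex problem and uses neither the sample nor the study variable. Under any strongly Rayleigh design, and for every study variable, the relative mean squared remainder is at most a constant times the maximal leverage, which is of order $p/n$ for evenly spread covariates. The bound then holds for $p$ up to order $n/\log N$, where $N$ is the population size. For range-restricted entropies and well-conditioned covariates it holds for $p$ proportional to $n$, and the weights are positive, calibrated and exactly design-unbiased given an event of probability close to one. The order of the remainder and the logarithmic factor are optimal. The adjustment needs unit-level covariates on the frame, and we prove that population totals cannot replace them.
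\end{abstract}

\noindent{\it Keywords:} Contrast entropy, design unbiasedness, high-dimensional calibration, strongly Rayleigh design.

\section{Introduction}

With a probability sample, inference on a population total can rest on the sampling design alone. Calibration \citep{ds} adds auxiliary information by moving the design weights until they reproduce known totals. Its practical appeal is that one set of weights, kept in a reasonable range, serves all study variables.

\citet{kkq} introduced generalized entropy calibration (GEC), in which the design weights enter through a debiasing constraint. Their main result, Theorem~1, states that the GEC weights exist with probability tending to one and that the estimator equals a difference estimator up to $o_p(N/\sqrt n)$. Their results on normality and on the best entropy follow from this expansion. The number $p$ of constraints is fixed throughout, although registers often supply very many auxiliary variables.

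Several authors have let $p$ grow. In survey sampling, see \citet{cgs}, \citet{ta} and \citet{cg}. To our knowledge, their model-free equivalence results for calibration on all variables do not go beyond $p=o(\sqrt n)$. For least squares adjustment under complete randomization, bias corrections reach larger dimensions \citep{ld,song}, and the estimator of \citet{lyw} allows $p=o(n)$ and, under further conditions, $p$ proportional to $n$. \citet{an} use cross-fitting for model-assisted survey estimation. These methods correct a regression fit and do not produce entropy weights. \citet{mwz} study the second-order bias of calibration with general discrepancies in randomized experiments. \citet{sinai} develop design-based theory under strongly Rayleigh designs, the class used here, for difference-type estimators with working models of restricted complexity.

We keep the entropy and the constraints, and change only the base weights from which calibration starts. They are chosen so that each unit contributes an expected weight of one \emph{after} calibration. These $N$ equations are the first-order conditions of a convex problem. We show that the problem has a solution close to the design weights, and that the resulting estimator satisfies the expansion of \citet{kkq}, with the same coefficient, for nearly linear or linear $p$. The bound is nonasymptotic and needs no model or moment condition on the study variable. For empirical likelihood and the contrast entropy, the inclusion probabilities need not be of the same order.

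Some ingredients have precedents. Design-unbiased regression-type estimators go back to \citet{mickey}, and removing bias by matching an expectation is the idea of \citet{kuk}. Leave-one-out perturbation combined with the Efron--Stein inequality is a known tool for high-dimensional $M$-estimators \citep{ek}. The concentration inequalities for the design are quoted from the literature. What we add is the convex construction of the base weights, a dimension-free stability bound for the calibration multiplier, and the lower bounds.

Section~\ref{s:setup} gives the setup and Section~\ref{s:method} the method. Section~\ref{s:prop} contains the main theorem. Section~\ref{s:poisson} treats optimality under Poisson sampling, and Section~\ref{s:totals} shows that population totals alone are insufficient. Section~\ref{s:end} concludes. Proofs are in the supplementary material (SM) that follows.

\section{Basic setup}\label{s:setup}

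Let $U=\{1,\dots,N\}$ with $N\ge3$, and let $A\subseteq U$ be a random sample. Write $\delta_i=\one(i\in A)$, $\pi_i=\E\delta_i>0$, $d_i=1/\pi_i$ and $n=\sum_{i\in U}\pi_i$. The study values $y_i$ and the calibration vectors $z_i\in\R^p$ are fixed, and the $z_i$ span $\R^p$. The target is $\theta_N=\sum_{i\in U}y_i$.

Let $G$ be strictly convex and differentiable on an open interval $\mathcal V$, and put $g=G'$. Given base weights $\tilde d_i$, consider
\begin{equation}\label{prob}
\hat\omega=\argmin_{\omega}\sum_{i\in A}\{G(\omega_i)-g(\tilde d_i)\,\omega_i\}
\quad\text{subject to}\quad \sum_{i\in A}\omega_iz_i=\sum_{i\in U}z_i .
\end{equation}
We write $\hat\theta_{\rm gec}=\sum_{i\in A}\hat\omega_iy_i$ when $\tilde d_i=d_i$. If $z_i=(x_i^\T,g(d_i))^\T$, the linear term is then constant on the feasible set, and $\hat\theta_{\rm gec}$ is the GEC estimator of \citet{kkq}. If $z_i=x_i$, it is their modified GEC estimator. We allow $G$ to depend on $N$, which covers their rescaled entropy $G(n\omega/N)$.

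Define
\[
M=\sum_{i\in U}\frac{\pi_iz_iz_i^\T}{g'(d_i)},\qquad
\gamma_g=M^{-1}\sum_{i\in U}\frac{\pi_iz_iy_i}{g'(d_i)},\qquad e_i=y_i-z_i^\T\gamma_g,
\]
\[
\hat\theta_\ell=\sum_{i\in U}z_i^\T\gamma_g+\sum_{i\in A}d_ie_i,\qquad \sigma^2=\sum_{i\in U}d_ie_i^2 .
\]
Theorem~1 of \citet{kkq} asserts that
\begin{equation}\label{old}
\hat\theta_{\rm gec}=\hat\theta_\ell+o_p(N/\sqrt n).
\end{equation}
It assumes fixed $p$, $\pi_i\asymp n/N$, $\max_{i\ne j}|\pi_{ij}-\pi_i\pi_j|=O(n/N^2)$ and bounded fourth moments, where $\pi_{ij}=\E\delta_i\delta_j$. In that setting $\sigma=O(N/\sqrt n)$, so a remainder $o_p(\sigma)$ implies \eqref{old}.

Our bounds use the quantities
\[
v_i=\frac{M^{-1/2}z_i}{\sqrt{g'(d_i)}},\qquad S(B)=\sum_{i\in B}v_iv_i^\T,\qquad
h=\max_{i\in U}\|v_i\|^2,\qquad \Lambda=N\max_{i\in U}d_i .
\]
Since $\E S(A)=I$, we have $\sum_i\pi_i\|v_i\|^2=p$. Hence the maximal leverage $h$ satisfies $h\ge p/n\ge1/N$. We call the covariates \emph{evenly spread} if $h=O(p/n)$.

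\section{Methodology}\label{s:method}

The design weights are not adequate base weights when $p$ is large.

\medskip\noindent{\bf Raking example.}
Take $G(\omega)=\omega\log\omega-\omega$ and Poisson sampling with $\pi_i=1/2$. Let $N=4Km$. Half of the population has $y_i=1$ and is divided into cells $U_{k+},U_{k-}$ of size $m$, for $k\le K$. The other half has $y_i=-1$. Let $x_{ik}=\pm1$ on $U_{k\pm}$ and $x_{ik}=0$ elsewhere, and let $z_i=(x_i^\T,\log2)^\T$. Then $p=K+1$, $h\le2p/n$, $\gamma_g=0$ and $\sigma=2\sqrt n$.

Suppose $p\ge\sqrt n$ and $p\log N=o(n)$, so that all cells are sampled with probability tending to one. Let $n_1,n_0$ be the sample counts of the two halves and $n_{k\pm}$ those of the cells. Solving \eqref{prob} gives
\[
\hat\theta_{\rm gec}=N\,\frac{n_1-n_0-Q}{n_1+n_0-Q},\qquad Q=\sum_{k\le K}(\sqrt{n_{k+}}-\sqrt{n_{k-}})^2,
\]
while $\hat\theta_\ell=2(n_1-n_0)$. We have $\E Q\le2K$. Also $Q\ge\sum_k(n_{k+}-n_{k-})^2/(4m)$, a sum of independent terms with mean $1/8$ and bounded variance. Therefore $\hat\theta_{\rm gec}-\hat\theta_\ell=-\{2+o_p(1)\}Q+o_p(\sqrt n)$ is below $-p/5$ with probability tending to one, and \eqref{old} fails.

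\medskip
We seek nonrandom base weights for which
\begin{equation}\label{unb}
\E(\delta_i\hat\omega_i)=1\qquad\text{for every }i\in U.
\end{equation}
Let $G^*$ be the convex conjugate of $G$ and put $u_i=g(\tilde d_i)$. The dual of \eqref{prob} leads to
\[
\mathcal J(u;A)=\min_{\nu\in\R^p}\Big\{\sum_{i\in A}G^*(u_i+z_i^\T\nu)-\sum_{i\in U}(u_i+z_i^\T\nu)\Big\}.
\]
This function is convex in $u$, and formally $\partial\mathcal J/\partial u_i=\delta_i\hat\omega_i-1$. Thus \eqref{unb} says that $u$ minimizes $\E\mathcal J(u;A)$. Because \eqref{prob} may be infeasible for rare samples, we minimize a localized version of this criterion, given in \eqref{J} of the SM. Solving \eqref{prob} from the resulting base weights gives the \emph{adjusted GEC estimator} $\hat\theta_{\rm agec}=\sum_{i\in A}\hat\omega_iy_i$. The base weights are computed once, before sampling. After that, only ordinary calibration to totals is needed.

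For the largest dimensions we restrict the range of the weights, as is common in practice. Let $r$ and $\kappa$ be the constants of Condition~\ref{c1} below, and put $\eta=\min\{r/4,1/(2\kappa)\}$. Multiply $G$ by a constant so that $m_i=d_i\sqrt{g'(d_i)}$ has minimum one over $U$, and put $s_i=d_i/m_i$. Define an increasing $C^1$ function $\phi_i$ on $\R$ by
\begin{equation}\label{link}
\phi_i(t)=\frac{g^{-1}\{g(d_i)+t/s_i\}}{s_i}\quad(|t|\le\eta),\qquad
\phi_i'(t)=\phi_i'(\pm\eta)\,e^{1-|t|/\eta}\quad(\pm t>\eta).
\end{equation}
The \emph{restricted entropy} $G_i$ is defined on the interval $s_i\phi_i(\R)$ by $G_i(d_i)=G(d_i)$ and $G_i'\{s_i\phi_i(t)\}=g(d_i)+t/s_i$. It coincides with $G$ near $d_i$, so it has the same $\gamma_g$. It confines the weight to $[(1-r)d_i,(1+r)d_i]$.

\section{Statistical properties}\label{s:prop}

We use the following conditions. The third is needed only for part (b) of the theorem.

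\begin{enumerate}[label={[C\arabic*]}]
\item\label{c1} There are $r\in(0,1/2]$ and $\kappa\ge1$ such that each $I_i=[(1-r)d_i,(1+r)d_i]$ lies in $\mathcal V$, and $G$ is $C^3$ on $I_i$ with $g'>0$ and $d_i|g''|\le\kappa g'$. Moreover $\max_id_i^2g'(d_i)\le\kappa^2\min_id_i^2g'(d_i)$.
\item\label{c2} The design is strongly Rayleigh: $\E\prod_{i\in A}\zeta_i\ne0$ whenever all $\zeta_i\in\mathbb C$ have positive imaginary part.
\item\label{c3} For some $\alpha\in(0,1)$, with probability at least $1-\Lambda^{-4}$, we have $S(A)\preceq I/\alpha$ and $S(A\setminus B)\succeq\alpha I$ for all $B$ with $|B|\le\alpha n$.
\end{enumerate}

Condition~\ref{c1} holds for any rescaled $C^3$ entropy with $G''>0$ if the $nd_i/N$ stay in a compact subset of its positive domain. It holds for empirical likelihood with arbitrary $\pi_i$. For the contrast entropy $(\omega-1)\log(\omega-1)-\omega\log\omega$ it holds, with $\kappa=2+1/r$, whenever $\max_i\pi_i\le1-2r$.

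Condition~\ref{c2} covers Poisson, simple random, stratified simple random, conditional Poisson, Sampford and determinantal sampling \citep{bbl,bj}. Condition~\ref{c3} says that no small part of the sample carries a whole direction of the covariates.

\begin{theorem}[Design consistency]\label{main}
Assume \ref{c1} and \ref{c2}. There are constants $c,C>0$, depending only on $r$, $\kappa$ and, in case (b), $\alpha$, with the following property. Suppose that either
\begin{enumerate}[label=(\alph*)]
\item $h\log\Lambda\le c$; or
\item \ref{c3} holds, $h\le c$, $\log\Lambda\le cn$, and $G(\omega_i)$ in \eqref{prob} is replaced by $G_i(\omega_i)$.
\end{enumerate}
Then there are nonrandom base weights with $\max_i|\tilde d_i/d_i-1|\le Ch$ and an event $\cE$ with $\PP(\cE^c)\le2\Lambda^{-4}$, neither depending on $y$, such that on $\cE$ the solution of \eqref{prob} exists, is unique and has $\hat\omega_i\in I_i$. For every $y\in\R^N$,
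\begin{equation}\label{new}
\E\{(\hat\theta_{\rm agec}-\hat\theta_\ell)^2\one_\cE\}\le Ch\sigma^2 .
\end{equation}
In case (a), $\max_i|\E(\delta_i\hat\omega_i\mid\cE)-1|\le C\Lambda^{-3}$. In case (b), $\E(\delta_i\hat\omega_i\mid\cE)=1$ for all $i$, so that $\E(\hat\theta_{\rm agec}\mid\cE)=\theta_N$ exactly.
\end{theorem}

For evenly spread covariates and $\log\Lambda\asymp\log N$, the theorem gives
\[
\hat\theta_{\rm agec}=\hat\theta_\ell+O_p\big(\sigma\sqrt{p/n}\big).
\]
This holds for $p$ up to a constant times $n/\log N$ in case (a), and up to a constant times $n$ in case (b). In case (b) the remainder is negligible whenever $p=o(n)$. Since $\V(\hat\theta_\ell)\le\sigma^2$, the estimator keeps the root-$n$ rate even when $p$ is proportional to $n$.

The proof also describes the unadjusted estimator.

\begin{corollary}\label{unadj}
In case (a), suppose also that $nh^3\le c$. Then the GEC weights exist and are unique on $\cE$. For every $y$ there is a nonrandom $\beta_y$ with $|\beta_y|\le C\sqrt n\,h\sigma$ such that
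\[
\E\{(\hat\theta_{\rm gec}-\hat\theta_\ell-\beta_y)^2\one_\cE\}\le C(h+nh^3)\sigma^2 .
\]
\end{corollary}

For evenly spread covariates, the unadjusted estimator therefore has remainder $o_p(\sigma)$ if $p=o(\sqrt n)$. The raking example shows that this range is sharp. For $p=o(n^{2/3})$, its only first-order defect is a nonrandom bias.

The next result shows that case (b) applies to typical continuous covariates.

\begin{proposition}\label{subg}
Assume \ref{c1}, \ref{c2} and $\pi_i\asymp n/N$, with a design that does not depend on the $z_i$. Let the $z_i$ be generated independently with $\E z_iz_i^\T=I$ and bounded sub-Gaussian norms. There are $c',\alpha>0$ such that, if $p+\log N\le c'n$, then with probability tending to one the population satisfies \ref{c3} and $h=O\{(p+\log N)/n\}$.
\end{proposition}

\begin{remark}\label{pair}
Condition~\ref{c2} and the condition on $\pi_{ij}$ in \citet{kkq} are not nested. The latter cannot support Theorem~\ref{main}. Take $p$ post-strata, each a copy of $\mathbb F_2^k\setminus\{0\}$, and let $z_i$ be their indicators. Independently in each, draw $a\in\mathbb F_2^k$ uniformly and select the units $i$ with $\langle a,i\rangle=1$. Then $\pi_i=1/2$, $\pi_{ij}=\pi_i\pi_j$ for $i\ne j$, and $h=p/n$. Each post-stratum is missed with probability $2^{-k}$. If $p^2/n\to\infty$, then $p2^{-k}\to\infty$, so with probability tending to one no calibrated weights exist.
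\end{remark}

For inference, let $V=\V(\hat\theta_\ell)$ and let $d_K(X)$ be the Kolmogorov distance from the law of $X$ to $N(0,1)$. Let $\hat e_i$ be the residuals of the sample regression of $y_i$ on $z_i$ with weights $1/g'(d_i)$. Put $W=(1-\pi_i\pi_j/\pi_{ij})_{i,j\in A}$ and $\hat V(e)=\sum_{i,j\in A}W_{ij}d_ie_id_je_j$.

\begin{theorem}[Asymptotic normality]\label{clt}
Under the conditions of Theorem~\ref{main}, if $V>0$, then for any definition of the estimator outside $\cE$,
\[
d_K\{V^{-1/2}(\hat\theta_{\rm agec}-\theta_N)\}\le d_K\{V^{-1/2}(\hat\theta_\ell-\theta_N)\}+C(h\sigma^2/V)^{1/3}.
\]
If $N\to\infty$ and $\|W\|=O_p(1)$, then $\hat V(\hat e)=\hat V(e)+O_p(h^{1/2}\sigma^2)$.
\end{theorem}

We have $\|W\|\le2$ under Poisson sampling, and under stratified simple random sampling with at least two units per stratum. If in addition $h\to0$ and $\sigma^2=O(V)$, the usual Wald interval is valid whenever it is valid for the Horvitz--Thompson total of the fixed residuals $e_i$.

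\section{Optimality under Poisson sampling}\label{s:poisson}

\citet{kkq} found that the contrast entropy makes $\gamma_g$ the design-optimal coefficient under Poisson sampling. Theorem~\ref{main} turns this into a finite-sample inequality in high dimension.

\begin{proposition}\label{ce}
Consider Poisson sampling with $\max_i\pi_i\le1-2r$ and the contrast entropy. Under the conditions of Theorem~\ref{main}, for every $y$,
\[
\E\{(\hat\theta_{\rm agec}-\theta_N)^2\one_\cE\}\le(1+C\sqrt h)\min_{\gamma\in\R^p}\sum_{i\in U}(d_i-1)(y_i-z_i^\T\gamma)^2 .
\]
\end{proposition}

The next proposition shows that no calibration method improves the order of \eqref{new} for evenly spread covariates, and that case (a) is sharp up to the value of $c$.

\begin{proposition}\label{sharp}
Consider Poisson sampling with $\pi_i\equiv\pi$.
\begin{enumerate}[label=(\roman*)]
\item Assume the conditions of Theorem~\ref{main} and $\pi\le\alpha/2$, where $\alpha=2/3$ in case (a). Let $\omega_i$ be any weights that do not depend on $y$ and are calibrated on an event $\mathcal F$ with $\PP(\mathcal F^c)\le2\Lambda^{-4}$. Then, for some $y$ with $\sigma>0$,
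\[
\E\Big\{\Big(\sum_{i\in A}\omega_iy_i-\hat\theta_\ell\Big)^2\one_{\mathcal F}\Big\}\ge\frac{\alpha}{8}\,\frac pn\,\sigma^2 .
\]
\item For $\pi=1/2$ there are populations with $h=p/n$ and $h\log\Lambda=O(1)$ in which, with probability tending to one, no calibrated weights exist.
\end{enumerate}
\end{proposition}

\section{Unknown population-level covariates}\label{s:totals}

The adjusted base weights use $z_i$ for every unit of the frame. One might hope to estimate the adjustment from the sample when only $\sum_{i\in U}z_i$ is known. Under \ref{c2} this is impossible in general. Call a weighting rule \emph{totals-based} if it is a measurable function of $A$, $(z_i)_{i\in A}$ and $\sum_{i\in U}z_i$. It may depend on the design in any way.

\begin{proposition}\label{totals}
Let one unit be drawn at random, independently, from each of $n$ strata of size two. Suppose $p/\sqrt{n\log n}\to\infty$ and $p\log n=o(n)$. For every totals-based rule and all large $n$, there is a population with $h\le8p/n$ and $\sigma^2\le8n$ in which, with design probability at least $1/3$, either the weights are not calibrated or
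\[
\sum_{i\in A}\omega_iy_i-\theta_N\ge\frac{p}{8\sqrt{\log n}} .
\]
\end{proposition}

The right side is of larger order than $\sqrt n$. On the same populations, Theorem~\ref{main}(a) gives $\hat\theta_{\rm agec}-\theta_N=O_p(\sqrt n)$. Thus no choice of distance, and no sample-based correction that yields calibrated weights, can replace the frame information under this design.

\section{Concluding remarks}\label{s:end}

A relative change of order $h$ in the base weights extends the GEC expansion from fixed dimension to nearly linear or linear dimension, with a remainder of optimal order.

The result has costs. It needs unit-level covariates and more than pairwise control of the design, and Proposition~\ref{totals} and Remark~\ref{pair} show that neither can simply be dropped. It also assumes a third derivative of $G$, and it bounds the maximal leverage in place of moments of the covariates. We have not optimized the constants, run a numerical study, or analyzed the error from evaluating \eqref{J} by simulating the design. When $p/n$ has a positive limit, we obtain conditional unbiasedness and the root-$n$ rate, but we do not identify the limit law.

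\appendix
\section{Supplementary material: proofs}

Constants depend only on $r$, $\kappa$ and, in case (b), $\alpha$. The constant $c$ in Theorem~\ref{main} is chosen last and as small as needed. In particular $h$ is small and $n\ge1/h$ is large. We write $A\setminus j$ for $A\setminus\{j\}$.

\subsection{Normalization}

By \ref{c1}, $1\le m_i\le\kappa$. As long as $\omega=g^{-1}\{g(d_i)+t/s_i\}$ lies in $I_i$, the first formula in \eqref{link} gives $\phi_i'=g'(d_i)/g'(\omega)$ and $|(1/\phi_i')'|=s_i|g''(\omega)|/g'(\omega)\le\kappa$. For $|t|\le\eta$ this implies $2/3\le\phi_i'\le2$, $|\phi_i''|\le4\kappa$ and $|\omega-d_i|\le rd_i/2$. Hence \eqref{link} is well defined, and
\begin{equation}\label{phi}
\begin{gathered}
\phi_i(0)=m_i,\qquad\phi_i'(0)=1,\qquad|\phi_i-m_i|<r,\qquad0<\phi_i'\le2,\\
\phi_i'\ge2/3\text{ on }[-\eta,\eta],\qquad\phi_i'\text{ is $(2/\eta)$-Lipschitz}.
\end{gathered}
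\end{equation}
Put $\varepsilon_i=s_ie_i$, $\tau=\sum_U\pi_im_iv_i$ and $D(A)=\sum_Am_iv_i-\tau$. Since $v_i=s_iM^{-1/2}z_i$,
\begin{equation}\label{orth}
\sum_U\pi_i\varepsilon_iv_i=0,\qquad\sum_U\pi_i\varepsilon_i^2\le\sigma^2 .
\end{equation}
Weights $\omega_i=s_iw_i$ are calibrated if and only if $\sum_Aw_iv_i=\tau$, and in that case
\begin{equation}\label{rem}
\sum_A\omega_iy_i-\hat\theta_\ell=\sum_A(w_i-m_i)\varepsilon_i .
\end{equation}
We repeatedly use $\|\sum_Ba_iv_i\|^2\le\|S(B)\|\sum_Ba_i^2$.

\subsection{Facts about the design}

For $f:2^U\to\R$, let $\nabla_jf(A)=f(A\setminus j)-f(A)$ and $\Gamma f(A)=\sum_{j\in A}\{\nabla_jf(A)\}^2$. Let $\psi(x)=e^x-1-x$ and $\Ent(Y)=\E(Y\log Y)-\E Y\log\E Y$.

\begin{lemma}\label{design}
Under \ref{c2} the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\Ent(e^f)\le\E\{e^{f(A)}\sum_{j\in A}\psi(\nabla_jf)\}$.
\item $\V(f)\le\E\Gamma f$ and $\V(f\mid i\in A)\le\E(\Gamma f\mid i\in A)$.
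\item The sample $A$ can be coupled with a set $A^i$, having the law of $A$ given $i\in A$, so that $A=A^i$, or $A=A^i\setminus i$, or $A\setminus j=A^i\setminus i$ for some $j\in A$.
\item If $f$ is $1$-Lipschitz in Hamming distance and $0<a\le1$, then $\PP(|f-\E f|>an)\le5e^{-a^2n/48}$.
\item $\PP\{\|S(A)-I\|>1/2\}\le2p\,e^{-c_0/h}$ for an absolute constant $c_0>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Theorem~4.2 of \citet{bbl}, $A=A^*\cap U$ for a strongly Rayleigh set $A^*$ of fixed size $k$ in a larger ground set. Let $B$ be $A^*$ with a uniformly chosen element removed. Lemma~11 of \citet{cgm} applies to fixed-size strongly log-concave laws, which include the strongly Rayleigh ones. It states that $\Ent\{\E(Y\mid B)\}\le(1-1/k)\Ent(Y)$ for positive functions $Y$ of $A^*$. By the chain rule, $\Ent(Y)\le k\,\E\Ent(Y\mid B)$. For any positive function $u$ of $B$,
\[
\Ent(Y\mid B)\le\E\{Y\log(Y/u)-Y+u\mid B\}.
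\]
Take $Y=e^{f(A^*\cap U)}$ and $u=e^{f(B\cap U)}$. Removing an element outside $U$ contributes zero, and (i) follows.

Applying (i) to $af$ and letting $a\to0$ gives the first part of (ii). The second part follows because the law of $A\setminus i$ given $i\in A$ is strongly Rayleigh.

By Proposition~2.2 of \citet{pp}, the law of $A$ given $i\notin A$ can be realized by adding at most one element to $A^i\setminus i$. Mixing this with the choice $A=A^i$ gives (iii). Their Theorem~3.2 states that $\PP(|f-\E f|>x)\le5\exp[-x^2/\{16(x+2n)\}]$ for $1$-Lipschitz $f$, which gives (iv).

Finally, let $A^*$ be a fixed-size strongly Rayleigh set, and let $0\preceq Y_i\preceq hI$ be $p\times p$ matrices with $\E\sum_{A^*}Y_i=I$. The matrix Chernoff bound of \citet{kks} gives $\PP(\|\sum_{A^*}Y_i-I\|>x)\le2p\,e^{-c'x^2/h}$ for $0<x\le1$, with $c'$ absolute. Take $Y_i=v_iv_i^\T$ on $U$ and $Y_i=0$ elsewhere to get (v).
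\end{proof}

\subsection{A localized calibration equation}

In case (a), let $L=(2/\eta)\log\Lambda$ and let $\rho_i$ be the odd function with
\[
\pi_i+\rho_i'(t)=\min\{\pi_ie^{L(|t|-\eta/2)_+},\,1+\pi_i\}.
\]
Then $\rho_i=0$ on $[-\eta/2,\eta/2]$, $\rho_i'=1$ outside $[-\eta,\eta]$, and $|\rho_i(t)|\le|t|$. In case (b), let $L=2/\eta$ and $\rho_i=0$. In both cases $L\ge2/\eta$, $Lh$ is small, and $\log(\pi_i+\rho_i')$ is $L$-Lipschitz.

For $b\in\mathcal B=[-\sqrt h,\sqrt h]^N$ and $B\subseteq U$, define
\[
F_{i,B}=\one(i\in B)\phi_i+\rho_i,\qquad\Psi_B(\lambda)=\sum_{i\in U}F_{i,B}(b_i+v_i^\T\lambda)v_i ,
\]
and let $H_B(\lambda)$ be the Jacobian of $\Psi_B$. We assume $\sqrt h\le\eta/4$.

Let $\cG$ be the family of sets $A$ with $|A|\le2n$ that satisfy the following. In case (a), $\|S(A)-I\|\le1/2$. In case (b), the inequalities in \ref{c3} hold and $\|D(A)\|\le\zeta\sqrt n$, where $\zeta=\alpha^2\eta/16$. Let $\cG'$ consist of the members of $\cG$ and the sets obtained from them by deleting one unit.

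\begin{lemma}\label{exist}
We have $\PP(\cG^c)\le2\Lambda^{-4}$, and in case (a), $\PP(\cG^c)\le e^{-c_1/h}\le\Lambda^{-4}$. There is a convex set $\mathcal K$ such that, for all $b\in\mathcal B$ and $B\in\cG'$, $H_B\succeq I/C$ on $\mathcal K$, and $\Psi_B(\lambda)=\tau$ has a unique solution $\lambda_b(B)$. This solution lies in $\mathcal K$, is $C^1$ in $b$, and has norm at most $CN$.
\end{lemma}

\begin{proof}
\emph{Case (a).} The probability bound follows from Lemma~\ref{design}(iv) and (v), because $p\le\Lambda$, $n\ge1/h$ and $h\log\Lambda$ is small. For $i\in B$ we have $F_{i,B}'\ge2/3$ everywhere. Thus $H_B\succeq\frac23(\frac12-h)I\succeq I/4$ on $\mathcal K=\R^p$. So there is a unique solution, of norm at most $4\|\Psi_B(0)-\tau\|\le CN$.

\emph{Case (b).} Lemma~\ref{design}(ii), applied to each coordinate, gives $\E\|D\|^2\le\kappa^2p$. Hence $\mathcal A=\{A:S(A)\preceq I/\alpha,\ \|D(A)\|\le2\kappa\sqrt p\}$ has probability at least $1/2$. Apply Lemma~\ref{design}(iv), with $a=\alpha\zeta^2/(32\kappa^2)$, to the Hamming distance from $\mathcal A$. This distance vanishes with probability at least $1/2$, so its mean is at most $an$. It therefore exceeds $2an$ with probability at most $5e^{-a^2n/48}$. If the distance is at most $2an$ and $S(A)\preceq I/\alpha$, then, as $p\le hn$,
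\[
\|D(A)\|\le2\kappa\sqrt p+2\kappa\sqrt{2an/\alpha}\le\zeta\sqrt n .
\]
Also $\PP(|A|>2n)\le5e^{-n/48}$. With \ref{c3} and $\log\Lambda\le cn$, the probability bound follows.

Let $\mathcal K$ be the ball of radius $\alpha\eta\sqrt n/4$ about zero. For $A\in\cG$ and $\lambda\in\mathcal K$ we have $\sum_A(v_i^\T\lambda)^2\le\alpha\eta^2n/16$. So at most $\alpha n/4$ units of $A$ have $|v_i^\T\lambda|>\eta/2$, and the others have $\phi_i'\ge2/3$. For $B=A$ or $B=A\setminus j$, \ref{c3} then gives $H_B\succeq\alpha I/2$ on $\mathcal K$. Moreover
\[
\|\Psi_B(0)-\tau\|\le\zeta\sqrt n+\sqrt{8hn/\alpha}+(\kappa+1)\sqrt h<2\zeta\sqrt n .
\]
The last quantity is $\alpha/2$ times the radius, so $\lambda^\T\{\Psi_B(\lambda)-\tau\}>0$ on the boundary of $\mathcal K$. The convex function with gradient $\Psi_B-\tau$ thus has a minimizer inside $\mathcal K$. It is the only solution, since $H_B\succ0$ everywhere.

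In both cases smoothness in $b$ follows from the implicit function theorem.
\end{proof}

Set $\lambda_b(B)=0$ for $B\notin\cG'$, and define
\[
t_i(B)=b_i+v_i^\T\lambda_b(B),\qquad\mu=\E\lambda_b(A),\qquad\bar t_i=b_i+v_i^\T\mu,\qquad\xi_i=t_i-\bar t_i .
\]
Thus $\bar t_i=\E t_i(A)$. Samples outside $\cG$ will be handled by the crude bounds
\begin{equation}\label{crude}
|t_i|\le CN,\qquad\Lambda^{-4}\le\pi_iN^{-4},\qquad N^{-1}\le h\qquad(i\in U).
\end{equation}

\subsection{Stability under deletion}

The next lemma is the key estimate. It bounds the joint effect of all single deletions without any factor of $p$.

\begin{lemma}\label{stab}
Let $b\in\mathcal B$ and $A\in\cG$. For $j\in A$ and $i\in U$, put $\Delta_j=\lambda_b(A\setminus j)-\lambda_b(A)$ and $P_{ij}=v_i^\T\Delta_j=\nabla_jt_i$. Then $\|\Delta_j\|\le C\sqrt h$ and $\sum_{j\in A}\Delta_j\Delta_j^\T\preceq CI$. Consequently
\begin{equation}\label{P}
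|P_{ij}|\le Ch,\qquad\sum_{j\in A}P_{ij}^2\le Ch,\qquad\sum_{i\in A}P_{ij}^2\le Ch .
\end{equation}
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_b(A)$, $t_i=t_i(A)$, $H=H_A(\lambda)$ and $w_j^-=\phi_j(t_j+P_{jj})$, so that $|w_j^-|\le\kappa+1$. The equations for $A$ and $A\setminus j$ give
\[
\Psi_A(\lambda+\Delta_j)-\Psi_A(\lambda)=w_j^-v_j .
\]
Since $H_A\succeq I/C$ on $\mathcal K$, we get $\|\Delta_j\|\le C\sqrt h$. Hence $|P_{ij}|\le Ch\le1/L$.

Let $k_i=\one(i\in A)+\pi_i+\rho_i'(t_i)$. Then
\begin{equation}\label{kH}
\sum_Uk_iv_iv_i^\T\preceq S(A)+I+H\preceq CH .
\end{equation}
For $|x|\le1/L$, the Lipschitz properties of $\phi_i'$ and $\log(\pi_i+\rho_i')$ give $|F_{i,A}'(t_i+x)-F_{i,A}'(t_i)|\le2Lk_i|x|$. Taylor's formula therefore yields
\begin{equation}\label{taylor}
H\Delta_j=w_j^-v_j-\sum_{i\in U}\vartheta_{ij}v_i,\qquad|\vartheta_{ij}|\le Lk_iP_{ij}^2 .
\end{equation}
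Put $Q_j=\sum_Uk_iP_{ij}^2$. Multiplying \eqref{taylor} by $\Delta_j^\T$ and using \eqref{kH} gives $Q_j\le Ch+CLhQ_j$. As $Lh$ is small, $Q_j\le Ch$.

Let $X=\|\sum_{j\in A}\Delta_j\Delta_j^\T\|$, so that $\sum_{j\in A}P_{ij}^2\le hX$ for every $i$. Fix a unit vector $u$ and put $a_i=u^\T H^{-1}v_i$. By \eqref{kH}, $\sum_Uk_ia_i^2\le Cu^\T H^{-1}u\le C$. By \eqref{taylor} and the Cauchy--Schwarz inequality,
\[
\sum_{j\in A}(u^\T\Delta_j)^2\le C\sum_{j\in A}a_j^2+2L^2\sum_{j\in A}Q_j\sum_{i\in U}k_ia_i^2P_{ij}^2\le C+CL^2h^2X .
\]
Maximizing over $u$ and absorbing the last term gives $X\le C$. The last bound in \eqref{P} follows from $\|S(A)\|\le C$.
\end{proof}

\begin{lemma}\label{fluct}
For $b\in\mathcal B$ and $i\in U$, $|\E(\delta_i\xi_i)|+\E(\delta_i\xi_i^2)\le C\pi_ih$. In case (a), also $\PP(|\xi_i|>\eta/4)\le\Lambda^{-6}$.
\end{lemma}

\begin{proof}
We have $\Gamma t_i\le Ch$ on $\cG$, and $\Gamma t_i\le CN^3$ always. Both $\PP(\cG^c)$ and $\PP(\cG^c\mid i\in A)$ are at most $2N^{-4}$. Lemma~\ref{design}(ii) thus gives $\V(t_i)\le Ch$ and $\V(t_i\mid i\in A)\le Ch$.

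In the coupling of Lemma~\ref{design}(iii), \eqref{P} gives $|t_i(A)-t_i(A^i)|\le Ch$ when both sets lie in $\cG$. They fail to do so with probability at most $4N^{-4}$. By \eqref{crude}, $|\E(\xi_i\mid i\in A)|\le Ch$, and the first claim follows.

For the tail bound we use Herbst's argument \citep[Chapter~6]{blm}. Let $f$ be $\xi_i$ truncated to $[-1,1]$, and let $0<s\le a/h$ for a small constant $a\le c_1/8$. On $\cG$ we have $|s\nabla_jf|\le1$, so $\sum_j\psi(s\nabla_jf)\le s^2\Gamma f\le Chs^2$. Off $\cG$, the inequality $\psi(x)\le x^2e^{|x|}/2$ bounds this sum by $2Ns^2e^{2s}$. Also $e^{sf}\le e^{2s}\E e^{sf}$. By Lemma~\ref{design}(i),
\[
\Ent(e^{sf})\le s^2\{Ch+2Ne^{4s-c_1/h}\}\E e^{sf}\le C_2hs^2\,\E e^{sf},
\]
where $C_2$ does not depend on $a$. This says that $s^{-1}\log\E e^{sf}$ has derivative at most $C_2h$. Hence $\log\E e^{s(f-\E f)}\le C_2hs^2$, and the same holds for $-f$.

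Choose $a\le\eta/(16C_2)$ and $s=a/h$. Then $\PP(|f-\E f|>\eta/8)\le2e^{-a\eta/(16h)}\le\Lambda^{-6}$. Since $|\E f|\le\V(t_i)^{1/2}\le\eta/8$ and $\eta/4<1$, the claim follows.
\end{proof}

It follows that, in both cases,
\begin{equation}\label{rho}
\E|\rho_i(x+\xi_i)|\le C\Lambda^{-4}\qquad\text{for }|x|\le\eta/4 .
\end{equation}

\subsection{The base weights}

The localized criterion announced in Section~\ref{s:method} is
\begin{equation}\label{J}
J(b)=\E\Big[\one_\cG\,\min_{\lambda\in\R^p}\sum_{i\in U}\int_0^{b_i+v_i^\T\lambda}\{F_{i,A}(t)-\pi_im_i\}\,dt\Big],\qquad b\in\mathcal B .
\end{equation}
It is convex, being an average of partial minima of jointly convex functions. The inner minimum is attained at $\lambda_b(A)$. So $J$ is $C^1$, with
\[
q_i:=\frac{\partial J}{\partial b_i}=\E[\one_\cG\{\delta_i\phi_i(t_i)+\rho_i(t_i)-\pi_im_i\}].
\]

\begin{lemma}\label{base}
At any minimizer of $J$ over $\mathcal B$, $q_i=0$ and $|\bar t_i|\le Ch$ for all $i\in U$.
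\end{lemma}

\begin{proof}
Fix a minimizer $b$ and define the nondecreasing function
\[
\chi_i(x)=\E[\one_\cG\{\delta_i\phi_i(x+\xi_i)+\rho_i(x+\xi_i)-\pi_im_i\}],
\]
so that $q_i=\chi_i(\bar t_i)$. By \eqref{phi}, $|\phi_i(t)-m_i-t|\le t^2/\eta$ for all $t$. Since $\phi_i$ is bounded, \eqref{rho} shows that removing $\rho_i$ and $\one_\cG$ changes $\chi_i(x)$ by at most $C\Lambda^{-4}\le C\pi_ih$ when $|x|\le\sqrt h$. Lemma~\ref{fluct} then gives
\[
|\chi_i(x)-\pi_ix|\le C_1\pi_ih\qquad(|x|\le\sqrt h).
\]
We may assume $2C_1h<\sqrt h$. Then $\chi_i(2C_1h)>0>\chi_i(-2C_1h)$, and by monotonicity
\begin{equation}\label{sign}
q_i\le0\ \Rightarrow\ \bar t_i<2C_1h,\qquad\qquad q_i\ge0\ \Rightarrow\ \bar t_i>-2C_1h .
\end{equation}
If $q_i<0$, optimality forces $b_i=\sqrt h$, and so $v_i^\T\mu=\bar t_i-b_i<0$. If $q_i>0$, then $b_i=-\sqrt h$ and $v_i^\T\mu>0$. Thus $q_iv_i^\T\mu>0$ whenever $q_i\ne0$. On the other hand,
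\[
\sum_Uq_iv_i=\E[\one_\cG\{\Psi_A(\lambda_b(A))-\tau\}]=0 .
\]
Taking the inner product with $\mu$ shows that every $q_i$ is zero. Now \eqref{sign} gives $|\bar t_i|<2C_1h$.
\end{proof}

\subsection{Proofs of Theorem~\ref{main} and Corollary~\ref{unadj}}

\begin{lemma}\label{var}
For $b\in\mathcal B$, let $R_b(B)=\sum_{i\in B}\{\phi_i(t_i(B))-m_i\}\varepsilon_i$. Then $\V(R_b)\le C(h+\max_i\bar t_i^{\,2})\sigma^2$.
\end{lemma}

\begin{proof}
For $A\in\cG$ and $j\in A$,
\[
\nabla_jR_b=\sum_{i\in A}\varepsilon_i\{\phi_i(t_i+P_{ij})-\phi_i(t_i)\}-\varepsilon_j\{\phi_j(t_j+P_{jj})-m_j\}.
\]
With $Z=\sum_A\varepsilon_i\phi_i'(t_i)v_i$, \eqref{phi} gives
\[
|\nabla_jR_b|\le|\Delta_j^\T Z|+C\sum_{i\in A}|\varepsilon_i|P_{ij}^2+C(|t_j|+h)|\varepsilon_j| .
\]
By Lemma~\ref{stab}, $\sum_j(\Delta_j^\T Z)^2\le C\|Z\|^2$. Since $|\phi_i'(t)-1|\le C|t|$, we have $\|Z\|^2\le2\|\sum_A\varepsilon_iv_i\|^2+C\sum_At_i^2\varepsilon_i^2$. By \eqref{P},
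\[
\sum_{j\in A}\Big(\sum_{i\in A}|\varepsilon_i|P_{ij}^2\Big)^2\le\sum_{j\in A}\Big(\sum_{i\in A}P_{ij}^2\Big)\Big(\sum_{i\in A}\varepsilon_i^2P_{ij}^2\Big)\le Ch^2\sum_A\varepsilon_i^2 .
\]
Therefore, on $\cG$,
\[
\Gamma R_b\le C\Big\|\sum_A\varepsilon_iv_i\Big\|^2+C\sum_A(t_i^2+h^2)\varepsilon_i^2 .
\]
By \eqref{orth} and Lemma~\ref{design}(ii),
\begin{equation}\label{score}
\E\Big\|\sum_A\varepsilon_iv_i\Big\|^2\le\sum_U\pi_i\varepsilon_i^2\|v_i\|^2\le h\sigma^2 .
\end{equation}
Lemma~\ref{fluct} gives $\E(\delta_it_i^2)\le C\pi_i(h+\bar t_i^{\,2})$. Off $\cG$ we have $\Gamma R_b\le N^2\sum_U\varepsilon_i^2$, which by \eqref{crude} contributes at most $2N^{-2}\sigma^2$ to $\E\Gamma R_b$. Lemma~\ref{design}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $b$ minimize $J$ over $\mathcal B$, and set
\[
\tilde d_i=s_i\phi_i(\bar t_i),\qquad\omega_i=s_i\phi_i\{t_i(A)\}.
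\]
Lemma~\ref{base} and \eqref{phi} give $|\tilde d_i/d_i-1|\le Ch$ and $\omega_i\in I_i$. In case (b), let $\cE=\cG$. In case (a), let $\cE=\cG\cap\{\max_{i\in U}|\xi_i|\le\eta/4\}$. By Lemmas~\ref{exist} and \ref{fluct}, $\PP(\cE^c)\le2\Lambda^{-4}$.

On $\cE$ all $\rho_i(t_i)$ vanish, so the $\omega_i$ are calibrated. Since $|\bar t_i|\le\eta/4$, we have $g(\tilde d_i)=g(d_i)+\bar t_i/s_i$, and hence
\[
G_i'(\omega_i)=g(\tilde d_i)+z_i^\T M^{-1/2}\{\lambda_b(A)-\mu\}.
\]
In case (a) the left side equals $g(\omega_i)$, because $|t_i|\le\eta/2$ on $\cE$. These are the Karush--Kuhn--Tucker conditions of a strictly convex problem. So $\omega$ is the unique solution $\hat\omega$.

Now $q_i=0$ and $s_i\pi_im_i=1$. In case (b) this says that $\E\{\one_\cE(\delta_i\hat\omega_i-1)\}=0$. In case (a), dropping $\rho_i$ and passing from $\cG$ to $\cE$ changes $q_i$ by at most $C\Lambda^{-4}$. As $s_i\le\Lambda$, the stated bias bound follows.

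In the same way, $|\E\{\delta_i\phi_i(t_i)\}-\pi_im_i|\le C\Lambda^{-4}$ in both cases. Thus
\begin{equation}\label{mean}
|\E R_b|\le CN^{-4}\sum_U\pi_i|\varepsilon_i|\le CN^{-3}\sigma .
\end{equation}
With Lemmas~\ref{base} and \ref{var}, this gives $\E R_b^2\le Ch\sigma^2$. By \eqref{rem}, $\hat\theta_{\rm agec}-\hat\theta_\ell=R_b$ on $\cE$, which proves \eqref{new}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{unadj}]
Keep $b,\mu,\bar t_i,\xi_i$ from the last proof. Let $\Psi_A^0$, $\lambda_0$, $t_i^0$ and $R_0$ correspond to the point $0\in\mathcal B$. For $A\in\cE$ put $\lambda^*=\lambda_b(A)-\mu$, so that $v_i^\T\lambda^*=\xi_i$. Then
\[
\|\Psi_A^0(\lambda^*)-\tau\|=\Big\|\sum_A\{\phi_i(\xi_i)-\phi_i(\bar t_i+\xi_i)\}v_i\Big\|\le Ch\sqrt n .
\]
The Jacobian of $\Psi_A^0$ is at least $I/4$ everywhere, so $\|\lambda_0(A)-\lambda^*\|\le Ch\sqrt n$. Hence $|t_i^0-\xi_i|\le C(nh^3)^{1/2}\le\eta/4$ on $\cE$ for all $i\in U$. As before, $s_i\phi_i(t_i^0)$ is the unique solution of \eqref{prob} with base weights $d_i$, and $\hat\theta_{\rm gec}-\hat\theta_\ell=R_0$ on $\cE$.

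Since $\E\xi_i=0$, \eqref{crude} gives $|\E t_i^0|\le C(nh^3)^{1/2}$. Lemma~\ref{var} now yields the stated inequality with $\beta_y=\E R_0$.

On $\cE$ we also have $\sum_A(t_i^0-t_i)^2\le Cnh^2$, so $|R_0-R_b|\le C\sqrt n\,h(\sum_A\varepsilon_i^2)^{1/2}$. Off $\cE$, $|R_0-R_b|\le\sum_U|\varepsilon_i|$. Together with \eqref{crude} and \eqref{mean}, this gives $|\beta_y|\le C\sqrt n\,h\sigma$.
\end{proof}

\subsection{Remaining proofs}

\begin{proof}[Proof of Proposition~\ref{subg}]
Here constants may also depend on the sub-Gaussian bound and on the constants in $\pi_i\asymp n/N$. By Theorem~5.39 of \citet{ver}, a $k\times p$ matrix with independent isotropic sub-Gaussian rows has all singular values within $C\sqrt p+x$ of $\sqrt k$, except with probability $2e^{-c_2x^2}$. So each fixed $B$ with $|B|\ge n/4$ satisfies
\[
|B|I/2\preceq\sum_Bz_iz_i^\T\preceq2|B|I,
\]
except with probability $2e^{-c_3n}$. Since $s_i\asymp N/n$, the case $B=U$ shows that the eigenvalues of $M$ are of order $N^2/n$. Those of $S(B)$ are then of order $|B|/n$.

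A sample with $n/2\le|A|\le2n$ has at most $(2e/\alpha)^{\alpha n}\le e^{c_3n/2}$ subsets of size at most $\alpha n$, if $\alpha$ is small. Apply a union bound over these subsets, Lemma~\ref{design}(iv) for $|A|$, Fubini's theorem and Markov's inequality. With probability tending to one over the population, the inequalities in \ref{c3} then fail with design probability at most $e^{-c_4n}$. This is below $\Lambda^{-4}$ for small $c'$, because $\log\Lambda=O(\log N)$.

Finally, $\|v_i\|^2\asymp\|z_i\|^2/n$. The quoted upper bound with $k=1$ gives $\max_i\|z_i\|^2\le C(p+\log N)$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{clt}]
For any $X,Y$ and $x>0$, $d_K(X+Y)\le d_K(X)+x+\PP(|Y|>x)$. Apply this with $x=(h\sigma^2/V)^{1/3}$ and use \eqref{new}. The term $\PP(\cE^c)$ is absorbed, because $h\ge1/N$ and $V\le\sigma^2$ by Lemma~\ref{design}(ii).

On $\cG$, $s_i(e_i-\hat e_i)=v_i^\T S(A)^{-1}\sum_A\varepsilon_jv_j$. By \eqref{score}, $\sum_Ad_i^2(\hat e_i-e_i)^2=O_p(h\sigma^2)$. Also $\E\sum_Ad_i^2e_i^2=\sigma^2$. The second claim follows from the Cauchy--Schwarz inequality.
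\end{proof}

\begin{proof}[Proof of Proposition~\ref{ce}]
Here $\pi_i/g'(d_i)=d_i-1$, so $\gamma_g$ attains the minimum, and the minimum equals $V$. Since $d_i-1\ge2rd_i$, we have $\sigma^2\le V/(2r)$. Now combine \eqref{new} with Minkowski's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{sharp}]
(i) Here $m_i=1$ and $\sum_Uv_iv_i^\T=I/\pi$. Define $u\in\R^N$ by $u_i=\delta_i(\pi\omega_i-1)$. On $\mathcal F'=\mathcal F\cap\{S(A)\preceq I/\alpha\}$ we have $\sum_Au_iv_i=-D$, so $\|u\|^2\ge\alpha\|D\|^2$. The projection of $u$ on the span of the $p$ covariate columns has squared norm $\pi\|D\|^2$. The orthogonal component therefore satisfies $\|u^\perp\|^2\ge\alpha\|D\|^2/2$.

Now $\E\|D\|^2=(1-\pi)p\ge p/2$, $\|D\|^2\le\Lambda$, and $\mathcal F'$ fails with probability at most $3\Lambda^{-4}$. Hence $\E(\|D\|^2\one_{\mathcal F'})\ge p/4$.

Let $y$ run through an orthonormal basis of the orthogonal complement of the covariate columns. Each such $y$ has $\gamma_g=0$, $\sigma^2=1/\pi$ and remainder $u^\T y/\pi$. The squared remainders sum to $\|u^\perp\|^2/\pi^2$. So one of them has expectation on $\mathcal F'$ at least $\alpha p/(8N\pi^2)=\alpha p\sigma^2/(8n)$.

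(ii) Take the indicators of $p=4^m$ post-strata of size $m$. Then $h=2/m=p/n$ and $h\log\Lambda\to2\log4$. All post-strata are sampled with probability $(1-2^{-m})^{4^m}\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{totals}]
We draw the population at random, independently of the sample. Let $a=1/(4\sqrt{\log n})$ and $y\sim N(0,I_n)$, and give both units of stratum $k$ the value $y_k$. Let $\varrho_k$ be $ay_k$ truncated to $[-1/2,1/2]$. Given $y$, let the two covariate vectors of stratum $k$ be jointly Gaussian, with marginals $N(0,I_p)$ and cross-covariance $\varrho_kI_p$, independently over $k$.

Let $X$ be the $n\times p$ matrix of sampled covariates. The total of the unsampled covariates is $X^\T\varrho+(n-\|\varrho\|^2)^{1/2}Z$. By exchangeability within strata, $A,X,y,Z$ are independent, and $X$ and $Z$ are standard Gaussian. With probability tending to one no truncation occurs, and this total equals
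\[
T=aX^\T y+(n-a^2\|y\|^2)_+^{1/2}Z .
\]
We may therefore evaluate the rule at $(A,X,X^\T\one+T)$, where $\one$ is the vector of ones. Put $u=\omega-2\cdot\one$. The estimation error is $u^\T y$, and calibration means that $X^\T u=T-X^\T\one$.

Let $\Pi$ be the projection on the columns of $X$. For calibrated weights,
\[
u^\T\Pi y=a\|\Pi y\|^2+(n-a^2\|y\|^2)_+^{1/2}Z^\T(X^\T X)^{-1}X^\T y-\one^\T\Pi y .
\]
Here $\|\Pi y\|^2\sim\chi^2_p$, and $X^\T X\succeq nI/2$ with probability tending to one. The three terms are thus $ap\{1+o_p(1)\}$, $O_p(\sqrt p)$ and $O_p(\sqrt n)$. Since $ap/\sqrt n\to\infty$, their sum exceeds $ap/2$ with probability tending to one.

The reflection $y\mapsto2\Pi y-y$ preserves the joint law of $(A,X,y,Z)$. It leaves $T$, and hence $u$, unchanged, and it reverses the sign of $u^\T(I-\Pi)y$. That term is therefore nonnegative with probability at least $1/2$. So the event in the proposition has joint probability at least $1/2-o(1)$.

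With probability tending to one, we also have $\max_i\|z_i\|^2\le2p$, $\sum_Uz_iz_i^\T\succeq nI/2$ and $\|y\|^2\le2n$. These imply $h\le8p/n$ and $\sigma^2\le4\|y\|^2\le8n$. By Fubini's theorem, some population with these properties gives the event design probability at least $1/3$.
\end{proof}

\end{document}
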